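\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{apalike}
\newtheorem{theorem}{Theorem}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{How far the nonequilibrium potential decides the spatial competition between neural states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonequilibrium potential (NEP) of Deza et al.\ ranks the two stable states of a Wilson--Cowan circuit. We determine how far this ranking predicts which state invades the other on a line of such circuits. We assume that the kernels are even, that self-inhibition is local, that inhibition is no slower than excitation, and that the determinant condition of the NEP holds pointwise for the kernels. A change of variables then makes the excitatory--inhibitory field cooperative. For any smooth increasing responses giving nondegenerate bistability, a traveling front exists and its speed is unique. The deeper well invades for all such responses if and only if the two cross-population kernels coincide. For unequal kernels it still invades when the potential difference exceeds an explicit threshold, whose constant is optimal. Below the threshold, suitable kernels and responses let a well invade another that is deeper by an arbitrarily large factor. If inhibition is slower than excitation by any amount, some fields have fronts running against the NEP even with equal cross kernels.
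\end{abstract}

\section{INTRODUCTION}\label{sec:1}
When two stable states of an extended system meet, the front between them usually moves. In a scalar reaction--diffusion equation the direction is given by \emph{Maxwell's rule}: the state of lower potential advances, and the front stands still at equistability \cite{fm77}. The prediction needs only the local dynamics. The same holds for one excitatory neural population, where fronts exist, are unique and stable, and move in a direction independent of the even coupling kernel \cite{em93,chen97}. Suitable one-population fields are even gradient flows \cite{kt19}.

Less is known for the excitatory--inhibitory fields of \cite{wc73}, which have no evident comparison principle. Waves can be constructed for step responses \cite{amari77,pe01} and, in scalar fields with lateral inhibition, for smoothed steps \cite{dyson20}. Two-population fronts with smooth responses have been studied mainly numerically \cite{he18}. The general theory of bistable fronts in \cite{fz15} requires a monotone system. Energy methods for excitatory--inhibitory circuits \cite{seung98,betteti25} address the convergence of finite networks.

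A candidate for the potential in Maxwell's rule was found in \cite{deza19}. Consider the circuit
\begin{equation}\label{eq:model}
\tau_k\,\partial_tx_k=-x_k+s_k(i_k),\qquad k=1,2,
\end{equation}
with currents \(i_1=j_{11}x_1-j_{12}x_2+\mu_1\) and \(i_2=j_{21}x_1-j_{22}x_2+\mu_2\), where \(j_{kl}>0\) and \(\det J:=j_{12}j_{21}-j_{11}j_{22}<0\). Up to a positive factor and an additive constant, its NEP is
\begin{equation}\label{eq:nep}
\Phi=\tfrac12\left(j_{11}j_{21}x_1^2-2j_{12}j_{21}x_1x_2+j_{12}j_{22}x_2^2\right)-j_{21}S_1(i_1)+j_{12}S_2(i_2),
\end{equation}
with \(S_k'=s_k\). Those authors use it to locate the input at which the ``off'' and ``on'' states are equistable.\footnote{Their Eqs.\ (8) and (11). Their equations and figures are numbered as in arXiv:1808.07850. We use only formula (\ref{eq:nep}), and not its Lyapunov property.}

Our aim is to find how far this equistability can be promoted to a Maxwell rule. Section \ref{sec:2} fixes the class of fields. Section \ref{sec:3} uncovers a comparison principle and constructs the fronts. Section \ref{sec:4} proves the rule for equal cross kernels and bounds its error otherwise. Sections \ref{sec:5} and \ref{sec:6} construct the examples that limit any improvement, and section \ref{sec:7} concludes.

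\section{THE WILSON--COWAN FIELD}\label{sec:2}
Let \(\mathbf x=(x_1,x_2)\) depend on \(z\in\mathbb R\) and obey Eq.\ (\ref{eq:model}) with
\begin{equation}\label{eq:field}
i_1=j_{11}w_{11}*x_1-j_{12}w_{12}*x_2+\mu_1,\qquad i_2=j_{21}w_{21}*x_1-j_{22}x_2+\mu_2 .
\end{equation}
Here \(w_{11},w_{21}\) are even probability densities and \(w_{12}\) is an even probability measure. Note that self-inhibition is local. The responses \(s_k\) are bounded and \(C^1\), with positive bounded derivatives. We abbreviate
\[b:=j_{12}/j_{22},\quad\lambda:=b\,j_{21},\quad\kappa:=j_{11}-\lambda=-\det J/j_{22},\quad\mu:=\mu_1-b\mu_2,\]
and \(\psi(v):=v+j_{22}s_2(v)\). On the inhibitory nullcline of the circuit, parameterized by \(x_1=x\),
\[i_2=r(x):=\psi^{-1}(j_{21}x+\mu_2),\qquad x_2=h(x):=s_2(r(x)),\]
\[i_1=m(x):=j_{11}x-j_{12}h(x)+\mu_1=\kappa x+b\,r(x)+\mu .\]
Thus \(0<r'<j_{21}\) and \(\kappa<m'<j_{11}\). Uniform steady states correspond to fixed points of \(\Gamma:=s_1\circ m\). Our hypotheses are the following.
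\begin{itemize}
\item[(H1)] \(\det J<0\), and \(K:=j_{11}w_{11}-\lambda\,w_{12}*w_{21}\ge0\). Then \(\int K=\kappa>0\).
\item[(H2)] \(\vartheta:=\tau_2/\tau_1\le1\).
\item[(H3)] \(\Gamma\) has exactly three fixed points \(x^-<x^0<x^+\), and \(\Gamma'(x^\pm)<1<\Gamma'(x^0)\).
\end{itemize}
A basic example is the \emph{single-kernel field}, in which excitation spreads through one kernel \(w_{11}=w_{21}\) and inhibition is local (\(w_{12}\) is the Dirac mass). There (H1) is just \(\det J<0\). For Gaussian kernels with standard deviations \(d_{kl}\), \(K\ge0\) means \(1\le d_{11}/\sqrt{d_{12}^2+d_{21}^2}\le j_{11}/\lambda\).

Denote the ``off'' state, the saddle and the ``on'' state by \(\mathbf x^-,\mathbf x^0,\mathbf x^+\). The symbol \(\Delta\) means ``on'' value minus ``off'' value. The barriers and the potential difference are
\[B_\pm:=\Phi(\mathbf x^0)-\Phi(\mathbf x^\pm),\qquad D:=B_+-B_-=\Phi(\mathbf x^-)-\Phi(\mathbf x^+).\]
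Since \(d\Phi=j_{21}(x_1-s_1)\,di_1-j_{12}(x_2-s_2)\,di_2\), integration along the nullcline gives
\begin{equation}\label{eq:B}
B_\pm=j_{21}\int_{x^0}^{x^\pm}[\Gamma(x)-x]\,m'(x)\,dx=j_{21}\int_{x^0}^{x^\pm}[m(x)-s_1^{-1}(x)]\,dx>0 .
\end{equation}
Both integrals measure the area between the curves \(i=m(x)\) and \(x=s_1(i)\).

A \emph{front} is a continuous solution that depends only on \(\xi=z+ct\) and tends to \(\mathbf x^\pm\) as \(\xi\to\pm\infty\). The ``on'' state invades when \(c>0\). Maxwell's rule therefore reads \(\sgn c=\sgn D\).

\section{TRAVELING FRONTS}\label{sec:3}
\begin{theorem}\label{th:1}
Under (H1)--(H3) a monotone front exists. Let \(c\) be its speed, and take any continuous initial condition tending to \(\mathbf x^\pm\) as \(z\to\pm\infty\). Then for every \(\epsilon>0\), as \(t\to\infty\),
\[\mathbf x(z,t)\to\mathbf x^\pm\quad\mbox{uniformly on }\pm(z+ct)\ge\epsilon t .\]
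In particular, all fronts have the same speed.
\end{theorem}
The key step is the change of variables below. After it we adapt classical tools: truncation with a normalization that selects the speed \cite{bns85}, exclusion of the middle state by counter-propagation \cite{fz15}, and traveling subsolutions \cite{fm77}.

\subsection{A hidden comparison principle}
Take as variables the excitatory \emph{rate} \(u=x_1\) and the inhibitory \emph{current} \(v=i_2\). The change is invertible, since \(j_{22}x_2=j_{21}w_{21}*u+\mu_2-v\). Equations (\ref{eq:model}) and (\ref{eq:field}) become
\begin{equation}\label{eq:coop}
\begin{aligned}
\tau_1\partial_tu+u&=s_1(i_1),\qquad i_1=K*u+b\,w_{12}*v+\mu,\\
\tau_2\partial_tv+\psi(v)&=\mu_2+j_{21}w_{21}*[\vartheta s_1(i_1)+(1-\vartheta)u].
\end{aligned}
\end{equation}
By (H1) and (H2), both right-hand sides are nondecreasing in \((u,v)\). On the Banach space of continuous pairs with limits at \(\pm\infty\), the vector field is globally Lipschitz. It becomes order preserving once a large multiple of the identity is added. Hence solutions are global, and Gronwall's inequality for the positive part of a difference shows that a subsolution starting below a supersolution stays below it.

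For real \(\gamma\), put \(E_\gamma f(\xi):=\int_0^\infty e^{-t}f(\xi-\gamma t)\,dt\). For bounded continuous \(g\), let \(R_\gamma g\) be the unique bounded solution of \(\gamma v'+\psi(v)=g\). Equivalently, \(R_\gamma g(\xi)\) is the value at \(t=0\) of the bounded solution of \(\dot y+\psi(y)=g(\xi+\gamma t)\). Subtracting two such equations yields
\begin{equation}\label{eq:R}
R_\gamma g(\xi)-R_{\tilde\gamma}\tilde g(\tilde\xi)=\int_0^\infty a(t)\,[g(\xi-\gamma t)-\tilde g(\tilde\xi-\tilde\gamma t)]\,dt .
\end{equation}
Here \(a(t)=\exp(-\int_{-t}^0\bar\psi')\), where \(\bar\psi'\ge1\) is the mean slope of \(\psi\) between the two solutions. In particular \(0<a(t)\le e^{-t}\).

Given a speed \(c\) and a bounded nondecreasing function \(U\), define
\begin{equation}\label{eq:T}
\begin{gathered}
u=E_{c\tau_1}U,\qquad v=R_{c\tau_2}\big(\mu_2+j_{21}w_{21}*[\vartheta U+(1-\vartheta)u]\big),\\
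I_cU:=K*u+b\,w_{12}*v+\mu,\qquad T_cU:=s_1(I_cU).
\end{gathered}
\end{equation}
If \(U=T_cU\) and \(U(\pm\infty)=x^\pm\), then \((u,v)\) is a monotone front. The function \(U\) enters \(T_cU\) only through \(K*U\) and \(w_{21}*U\), whose kernels are integrable. So Eq.\ (\ref{eq:R}) and dominated convergence give these properties:
\begin{itemize}
\item \(T_c\) preserves order, commutes with translations, and acts on constants as \(\Gamma\).
\item \(T_cU(\xi)\) is nonincreasing in \(c\), and strictly decreasing if \(U\) is strictly increasing. It tends to \(\Gamma(U(\mp\infty))\) as \(c\to\pm\infty\).
\item For uniformly bounded \(U\), the functions \(T_cU\) are equicontinuous. If \(c_n\to c\) and \(U_n\to U\) pointwise and boundedly, then \(T_{c_n}U_n\to T_cU\) pointwise. In particular \(T_cU(\pm\infty)=\Gamma(U(\pm\infty))\).
\end{itemize}
Let \(H_{l,l'}\) be the step equal to \(l\) for \(\xi<0\) and to \(l'\) for \(\xi\ge0\). Suppose that \(U\le x^+\) everywhere, that \(U\le l\) to the left of \(\xi_0\), and that \(l\le U(\xi_0)=T_cU(\xi_0)\). Comparison with a step at \(\xi_0\) gives
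\begin{equation}\label{eq:test}
l\le T_cH_{l,x^+}(0).
\end{equation}
With order and direction reversed, the same argument gives \(l\ge T_cH_{x^-,l}(0)\).

\subsection{Existence}
Fix \(l\in(x^-,x^0)\) and \(l'\in(x^0,x^+)\). Since \(\Gamma(l)<l\) and \(\Gamma(l')>l'\), there is \(C>0\) with \(T_CH_{l,x^+}(0)<l\) and \(T_{-C}H_{x^-,l'}(0)>l'\).

Consider the continuous nondecreasing functions \(U:[-n,n]\to[x^-,x^+]\), extended by \(x^-\) on the left and \(x^+\) on the right. Let \(\Pi\) be the projection onto \([-C,C]\). By Schauder's theorem, the map
\[(U,c)\mapsto\big(T_cU|_{[-n,n]},\ \Pi(c+U(0)-x^0)\big)\]
has a fixed point \((U_n,c_n)\). If \(U_n(0)>x^0\), then \(c_n=C\). This contradicts (\ref{eq:test}) at the first point where \(U_n\ge l\). The case \(U_n(0)<x^0\) is excluded likewise, so \(U_n(0)=x^0\).

Along a subsequence \(c_n\to c\). We treat \(c\le0\), the other case being symmetric. Let \(\xi_n\in[0,n]\) be the last point where \(U_n\le l'\). By Helly's theorem, a subsequence of \(U_n(\xi_n+\cdot)\) converges pointwise to a nondecreasing \(U\). It satisfies \(U=T_cU\le l'\) on \((-\infty,0]\) and \(U\ge l'\) on \((0,\infty)\). Hence \(U(-\infty)\) is \(x^-\) or \(x^0\).

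Suppose it is \(x^0\), and put \(y:=U-x^0\ge0\). On \((-\infty,0]\), \(U\) is continuous and \(U\ge T_0U\). At a last zero of \(y\) we would have \(K*y>0\) and hence \(T_0U>x^0\), which is impossible. So \(y>0\) everywhere. For small \(\delta>0\), the mean value theorem gives
\[T_0U-x^0\ge(1-o(1))\,s_1'(m(x^0))\,[K+b\,r'(x^0)\,w_{12}*w_{21}]*\min(y,\delta),\]
where \(o(1)\to0\) with \(\delta\). The mass of this kernel tends to \(\Gamma'(x^0)>1\). Truncating it, we obtain \(y\ge\Lambda\,k*y\) on some half-line \((-\infty,\xi_*]\), with \(\Lambda>1\) and \(k\) an even probability density supported in some \([-d,d]\).

A primitive \(Y\) of \(y\) is convex, so \(Y(\xi)\le k*Y(\xi)\le Y(\xi)+d\,y(\xi+d)\). Integrating \(y\ge\Lambda\,k*y\) over \([\xi,\xi_*]\) therefore gives
\[(\Lambda-1)\int_\xi^{\xi_*}y\le\Lambda d\,y(\xi+d)\to0\qquad(\xi\to-\infty),\]
which contradicts \(y>0\).

Thus \(U(-\infty)=x^-\). Since \(U_n(0)=x^0\), the \(\xi_n\) are bounded. So \(U=T_cU\) on the whole line, and \(U(+\infty)\ge l'\) must equal \(x^+\).

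This \(U\) is \emph{strictly} increasing. Indeed, \(s_1^{-1}(U)\) is \(K*u\) plus a nondecreasing function, and the support of \(du\) contains the support \(\Sigma\) of \(dU\). Hence \(\Sigma+\operatorname{supp}K\subset\Sigma\). The set \(\operatorname{supp}K\) is symmetric and has positive measure, so by Steinhaus' theorem \(\operatorname{supp}K+\operatorname{supp}K\) contains a neighborhood of \(0\). It follows that \(\Sigma=\mathbb R\).

\subsection{Invasion}
Fix \(c'<c\). We claim that \(U-\delta\le T_{c'}(U-\delta)\) for all small \(\delta>0\). Replacing \(U\) by \(U-\delta\) in Eq.\ (\ref{eq:T}) lowers \(u\) by \(\delta\) and, by Eq.\ (\ref{eq:R}), lowers \(v\) by \(\delta j_{21}\int_0^\infty a\). As \((\xi,\delta)\to(\pm\infty,0)\), the factor \(j_{21}\int_0^\infty a\) tends to \(r'(x^\pm)\). Therefore the bounded quotient
\[[T_{c'}U-T_{c'}(U-\delta)]/\delta\]
tends to \(\Gamma'(x^\pm)<1\). Since \(T_{c'}U>U\), this proves the claim outside a fixed compact interval. Inside it, \(T_{c'}U-U\) has a positive minimum, which gives the claim for small \(\delta\).

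The pair \((u,v)\) built from \(U-\delta\) and \(c'\) is thus a subsolution of Eq.\ (\ref{eq:coop}) traveling at speed \(c'\). With \(W(x):=(x,r(x))\), its limits are \(W(x^\pm-\delta)\).

Now take a solution as in Theorem \ref{th:1}. Its limits at \(z=\pm\infty\) obey the circuit equations, so they remain \(W(x^\pm)\). Initially it lies above the constant subsolution \(W(l)\) for some very negative \(l\). The uniform solution starting from \(W(l)\) increases to \(W(x^-)\). Hence at some time our solution lies above \(W(x^--\delta/2)\) everywhere, and so above a translate of the traveling subsolution. It stays above it afterwards. Symmetric arguments give upper bounds for every \(c'>c\). As \(\delta\) and \(|c'-c|\) can be taken arbitrarily small, Theorem \ref{th:1} follows.

\section{NONEQUILIBRIUM POTENTIAL AND DIRECTION OF INVASION}\label{sec:4}
\begin{theorem}\label{th:2}
Under (H1)--(H3), \(\sgn c=\sgn D\) in each of the following cases:
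\begin{itemize}
\item[(a)] the cross kernels coincide, \(w_{12}=w_{21}\);
\item[(b)] \(|D|\ge\frac12\,j_{12}\,\Delta x_2\,\Delta i_2\);
\item[(c)] the field is single-kernel, and one barrier is at least \(j_{11}j_{22}/|\det J|\) times the other.
\end{itemize}
Moreover, a single-kernel field always has \(\sgn c=\sgn\int_{x^-}^{x^+}[\Gamma(x)-x]\,dx\).
\end{theorem}
Let \(U\) be the profile found above. Since it is strictly increasing, \(T_0U-U=T_0U-T_cU\) has the sign of \(c\) \emph{at every point}. So does \(I_0U-s_1^{-1}(U)\). As in \cite{em93}, we integrate against the profile.

For an even probability measure \(w\) and bounded continuous monotone \(f,g\), Fubini's theorem and integration by parts give
\begin{equation}\label{eq:sym}
\int(w*f)\,dg=\int f\,d(w*g),\qquad\int(w*f)\,df=\tfrac12\big[f^2\big]_{-\infty}^{+\infty}.
\end{equation}
Put \(F:=w_{21}*U\) and \(G:=w_{12}*U\), so that \(I_0U=K*U+b\,w_{12}*r(F)+\mu\). By Eq.\ (\ref{eq:sym}),
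\[\int I_0U\,dU=\int_{x^-}^{x^+}(\kappa x+\mu)\,dx+b\int r(F)\,dG .\]
With \(dF\) in place of \(dG\), the right side would be \(\int_{x^-}^{x^+}m\). Using Eq.\ (\ref{eq:B}), we obtain
\begin{equation}\label{eq:key}
\sgn c=\sgn\Big[D+\lambda\int r(F)\,d(G-F)\Big].
\end{equation}
If \(w_{12}=w_{21}\) then \(G=F\), which proves (a).

In general \(\int d(G-F)=0\), and Eq.\ (\ref{eq:sym}) gives
\[\int F\,dG=\int(w_{12}*w_{21}*U)\,dU=\int F\,dF.\]
So any affine function may be subtracted from \(r\) in Eq.\ (\ref{eq:key}). Choose it so that the remainder \(\varphi\) has zero mean on \([x^-,x^+]\) and equal values at the ends. The correction to \(D\) is then \(\lambda\int\varphi(F)\,dG\). Its modulus is at most \(\lambda L\max|\varphi|\), where \(L:=x^+-x^-\).

Extend \(\varphi\) with period \(L\). Its slope lies strictly between \(-a_1\) and \(a_2\), where
\[a_1=\Delta i_2/L,\qquad a_2=j_{21}-a_1=j_{22}\Delta x_2/L .\]
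Consequently
\[\varphi(x)=\frac1L\int_0^L[\varphi(x)-\varphi(x+t)]\,dt<\frac1L\int_0^L\min\{a_1t,\,a_2(L-t)\}\,dt=\frac{a_1a_2L}{2j_{21}},\]
and the same bound holds for \(-\varphi\). The correction is thus strictly smaller in modulus than \(\frac12b\,a_1a_2L^2=\frac12j_{12}\Delta x_2\Delta i_2\). This proves (b).

In a single-kernel field \(K=\kappa w_{21}\), so \(T_0U=\Gamma(F)\). Integrating \(\Gamma(F)-U\) against \(dF\) and using Eq.\ (\ref{eq:sym}),
\[\sgn c=\sgn(A_+-A_-),\qquad A_\pm:=\int_{x^0}^{x^\pm}[\Gamma(x)-x]\,dx>0 .\]
This is the last assertion of the theorem, and it is the criterion of \cite{em93} for the effective response \(\Gamma\). It differs from Eq.\ (\ref{eq:B}) by the weight \(m'\), so \(\kappa A_\pm<B_\pm/j_{21}<j_{11}A_\pm\). Since \(j_{11}/\kappa=j_{11}j_{22}/|\det J|\), (c) follows.

\section{INVASION BY THE SHALLOWER WELL}\label{sec:5}
Each part of Theorem \ref{th:2} is sharp, for every admissible coupling matrix.
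\begin{theorem}\label{th:3}
Fix any \(j_{kl}>0\) with \(\det J<0\), and any \(\tau_2\le\tau_1\).
\begin{itemize}
\item[(a)] For all kernels satisfying (H1) with \(w_{12}\ne w_{21}\), there are logistic responses and inputs satisfying (H3) with \(cD<0\).
\item[(b)] For every single-kernel field and \(\epsilon>0\), there are logistic responses and inputs satisfying (H3) with \(c>0>D\),
\[|D|>(1-\epsilon)\,\tfrac12j_{12}\Delta x_2\Delta i_2\qquad\mbox{and}\qquad\frac{B_-}{B_+}>(1-\epsilon)\frac{j_{11}j_{22}}{|\det J|}.\]
\item[(c)] For every \(M\) there are kernels, analytic sigmoidal responses and inputs satisfying (H1) and (H3) with \(c>0\) and \(B_->MB_+\).
\end{itemize}
\end{theorem}
Let \(\sigma_\beta(i):=\frac12(1+\tanh\beta i)\). We shall check bistability through the following observation. Suppose that, as \(\beta\to\infty\), \(C^1\) functions \(m_\beta\) with uniformly bounded slopes converge uniformly on \([0,1]\). Suppose the limit is negative on \([0,x_*)\) and positive on \((x_*,1]\), where \(0<x_*<1\), and that \(m_\beta'\) has a positive lower bound near \(x_*\). Then \emph{\(\sigma_\beta\circ m_\beta\) satisfies (H3) for large \(\beta\), with fixed points tending to \(0\), \(x_*\) and \(1\).}

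Indeed, fixed points can accumulate only at these three places, and a sign change produces one near each. Near \(0\) and \(1\) the slope of \(\sigma_\beta\circ m_\beta\) tends to zero. At a fixed point near \(x_*\) it equals \(2\beta x(1-x)m_\beta'\), which diverges. Consecutive fixed points cannot both have slope above one, or both below one. So there is exactly one near each place.

\subsection{For nearly steplike responses}\label{ssec:5.1}
Take \(0<p<q<1\) and
\[s_1=\sigma_\beta,\qquad s_2=\nu_2\sigma_\beta,\qquad\nu_2=j_{21}(q-p)/j_{22},\qquad\mu_2=-j_{21}p .\]
Let \(\chi(x)\) be the length of \([0,x]\cap[p,q]\). As \(\beta\to\infty\), uniformly on \([0,1]\),
\[j_{12}h\to\lambda\chi,\qquad m\to m_\infty:=j_{11}x-\lambda\chi(x)+\mu_1 .\]
So (H3) holds for large \(\beta\) whenever \(\mu_1\) lies in the interval defined by \(m_\infty(0)<0<m_\infty(1)\). Since \(\int_0^1|\sigma_\beta^{-1}|\to0\), Eq.\ (\ref{eq:B}) gives
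\[D\to j_{21}\int_0^1m_\infty=j_{21}(\mu_1-\mu_{\rm eq}),\qquad\mu_{\rm eq}:=-\frac{j_{11}}2+\lambda\int_p^q(1-t)\,dt .\]
This is the equistability formula (11) of \cite{deza19}.

Let \(P\) be the distribution function of \(w_{21}\). From \(I_0U=j_{11}w_{11}*U-j_{12}w_{12}*h(w_{21}*U)+\mu_1\) we get
\begin{equation}\label{eq:fr}
I_0H_{0,1}(0)\to\mu_1-\mu_{\rm fr},\qquad\mu_{\rm fr}:=-\frac{j_{11}}2+\lambda\int_p^qw_{12}\{z:P(z)>t\}\,dt .
\end{equation}
Both \(\mu_{\rm eq}\) and \(\mu_{\rm fr}\) lie in the bistable interval. For the first, this is because \(m_\infty\) is strictly increasing. For the second, Eq.\ (\ref{eq:T}) gives \(m(0)+\kappa/2\le I_0H_{0,1}(0)\le m(1)-\kappa/2\).

The front reverses at \(\mu_{\rm fr}\). To see this, take \(\mu_1<\mu_{\rm fr}\) in the bistable interval and fix \(l\in(0,1)\) with \(j_{11}l<\mu_{\rm fr}-\mu_1\). The operator \(I_0\) has Lipschitz constant \(j_{11}\) in the supremum norm. Hence \(T_0H_{l,x^+}(0)\le T_0H_{l,1}(0)\to0\). For large \(\beta\), inequality (\ref{eq:test}) at the point where \(U=l\) then forces \(c<0\). Symmetrically, \(\mu_1>\mu_{\rm fr}\) forces \(c>0\). Therefore \emph{\(cD<0\) for large \(\beta\) whenever \(\mu_1\) lies strictly between \(\mu_{\rm eq}\) and \(\mu_{\rm fr}\).}

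Suppose that \(\mu_{\rm eq}=\mu_{\rm fr}\) for all \(p<q\). Then \(P(Z)\) is uniformly distributed when \(Z\) has law \(w_{12}\). The event \(Z\le z\) contains \(\{P(Z)<P(z)\}\) and is contained in \(\{P(Z)\le P(z)\}\), so its probability is \(P(z)\). Thus \(w_{12}=w_{21}\), which proves (a).\footnote{The parameters of Fig.\ 1 in \cite{deza19} give \(j_{11}=1\), \(\lambda=p=0.1\) and \(q=0.6\). Then \(\mu_{\rm eq}=-0.4675\), whereas every single-kernel field has \(\mu_{\rm fr}=-0.46\).}

For (b), take \(p=\frac12\) in a single-kernel field. The integral in Eq.\ (\ref{eq:fr}) vanishes, so \(\mu_{\rm fr}=-j_{11}/2\). At this input \(m_\infty\) vanishes at \(\frac12\), and as \(\beta\to\infty\),
\[B_-\to\frac{j_{21}j_{11}}8,\qquad B_+\to j_{21}\Big[\frac\kappa8+\frac\lambda2(1-q)^2\Big],\]
\[j_{12}\Delta x_2\to\lambda(q-\tfrac12),\qquad\Delta i_2\to j_{21}(\tfrac32-q).\]
Both \(-D\) and \(\frac12j_{12}\Delta x_2\Delta i_2\) tend to \(\frac12j_{21}\lambda(q-\frac12)(\frac32-q)>0\). The limit of \(B_-/B_+\) approaches \(j_{11}/\kappa\) as \(q\to1\). Choosing first \(q\) near \(1\), then \(\mu_1\) slightly above \(\mu_{\rm fr}\), and then \(\beta\) large proves (b).

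\subsection{For a ramplike excitatory response}
Keep \(s_2\) and \(\mu_2\) as above, with \(p=\frac12\) and \(q=1-\eta\) for a small \(\eta>0\). Put
\[\mu_1=-\lambda(\tfrac12-\eta),\qquad s_1^{-1}(x)=\kappa x+\sigma_\beta^{-1}(x).\]
With \(\tilde m:=m-\kappa x\) we have \(m-s_1^{-1}=\tilde m-\sigma_\beta^{-1}\). So \(\Gamma\) satisfies (H3) exactly when \(\tilde\Gamma:=\sigma_\beta\circ\tilde m\) does, and with the same fixed points.

As \(\beta\to\infty\), \(\tilde m\to\lambda[x-\chi(x)-\frac12+\eta]\). On \([0,1]\) this limit is at most \(2\lambda\eta\). Its only zero is \(\frac12-\eta\), near which \(\tilde m'\to\lambda\). Hence (H3) holds for large \(\beta\), and
\[\lim B_-=\tfrac12j_{21}\lambda(\tfrac12-\eta)^2,\qquad\lim B_+\le2j_{21}\lambda\eta,\qquad\int_{x^-}^{x^+}[\tilde\Gamma(x)-x]\,dx\to\eta .\]
Fix \(\eta\) and then \(\beta\) so that \(B_->MB_+\) and the last integral is positive.

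Now choose the kernels. Let \(w_{12}\) be the Dirac mass and \(w_{21}\) a Gaussian. Let \(j_{11}w_{11}=\lambda w_{21}+\kappa k_\epsilon\), where \(k_\epsilon\) is a Gaussian of standard deviation \(\epsilon\). Then \(K=\kappa k_\epsilon\), so (H1) holds. If \(c\le0\), then \(s_1^{-1}(U)\ge I_0U=\kappa k_\epsilon*U+\tilde m(F)\). Since \(\sigma_\beta'\le\beta/2\), this gives
\[U\ge\tilde\Gamma(F)-\tfrac12\beta\kappa\,|k_\epsilon*U-U| .\]
We have \(\|k_\epsilon*U-U\|_{L^1}\le\epsilon\) and \(F'\le\max w_{21}\). Integration against \(dF\) yields
\[\int_{x^-}^{x^+}[\tilde\Gamma(x)-x]\,dx\le\tfrac12\beta\kappa\epsilon\max w_{21},\]
which is false for small \(\epsilon\). So \(c>0\), and (c) is proved.

\section{SLOW INHIBITION}\label{sec:6}
Slow negative feedback is known to produce counter-propagating fronts \cite{hm94,bf04}. In the present class of fields it can defeat Maxwell's rule as soon as (H2) fails.
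\begin{theorem}\label{th:4}
Fix any \(j_{kl}>0\) with \(\det J<0\), and any \(\tau_2>\tau_1\). There are kernels with \(w_{12}=w_{21}\), responses and inputs satisfying (H1) and (H3), for which \(D<0\) and a monotone front with \(c>0\) exists.
\end{theorem}
Choose \(\alpha\in(0,1)\) with \((1-\alpha)\tau_2>\tau_1\). Let \(s_1=\sigma_\beta\) and \(\mu_2=0\), and let \(s_2\) be any admissible response equal to \((1-\alpha)i/(\alpha j_{22})\) for \(|i|\le j_{21}\). Take a Gaussian \(w=w_{12}=w_{21}\) and put \(\omega:=w*w\). Define \(w_{11}\) by requiring \(K(z)=\kappa e^{-|z|/d}/(2d)\).

For continuous \(U\) with values in \([0,1]\), set
\[x_1=E_{c\tau_1}U,\qquad j_{22}x_2=(1-\alpha)j_{21}E_{c\alpha\tau_2}(w*x_1).\]
Then \(|i_2|\le j_{21}\), and the inhibitory equation holds. The excitatory one becomes
\begin{equation}\label{eq:N}
U=\sigma_\beta(N_c*U+\mu_1),\qquad N_c:=E_{c\tau_1}\big[K+\lambda\omega-\lambda(1-\alpha)E_{c\alpha\tau_2}\omega\big].
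\end{equation}
The function \(\rho(c):=\int_{-\infty}^0N_c\) satisfies
\[\rho'(0)=-\tau_1K(0)+\lambda\alpha\,[(1-\alpha)\tau_2-\tau_1]\,\omega(0).\]
Fix \(d\) so large that this is positive.

The ratio \(|\omega'|/K\) is bounded, \(E_\gamma\omega-\omega=-\gamma E_\gamma\omega'\), and \(E_\gamma K/K\to1\) uniformly as \(\gamma\to0\). So there is \(c_1>0\) with \(\rho(c_1)>\rho(0)\) and \(N_c\ge K/4\) for \(0\le c\le c_1\). Choose \(\mu_1\) with \(\rho(0)<-\mu_1<\rho(c_1)\).

Each \(N_c\) has mass \(2\rho(0)\), so \(-\mu_1<2\rho(0)\). Also \(m(x)=2\rho(0)x+\mu_1\) on \([0,1]\), with its zero at some \(x_*\in(\frac12,1)\). For large \(\beta\), (H3) holds and \(D<0\), since \(D\to j_{21}[\rho(0)+\mu_1]\).

Let \(\mathcal X\) be the set of continuous nondecreasing \(U:\mathbb R\to[0,1]\) with \(U(-\epsilon)\le\epsilon\) and \(U(\epsilon)\ge1-\epsilon\). Fix \(\epsilon<1-x_*\) so small that, throughout \(\mathcal X\),
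\begin{equation}\label{eq:ends}
N_0*U(0)+\mu_1<0<N_{c_1}*U(0)+\mu_1 .
\end{equation}
With \(\Pi\) now the projection onto \([0,c_1]\), consider the map
\[(U,c)\mapsto\big(\sigma_\beta(N_c*U-N_c*U(0)),\ \Pi(c-N_c*U(0)-\mu_1)\big).\]
On \([-\epsilon,\epsilon]\) the slope of \(N_c*U\) is at least \((1-2\epsilon)K(2\epsilon)/4\). So for large \(\beta\) the map sends \(\mathcal X\times[0,c_1]\) into itself. It is continuous for locally uniform convergence, and its image is equicontinuous. The Schauder--Tychonoff theorem provides a fixed point.

At this point \(N_c*U(0)+\mu_1=0\). A positive value would force \(c=0\), and a negative one \(c=c_1\), both contradicting (\ref{eq:ends}). Hence \(0<c<c_1\) and Eq.\ (\ref{eq:N}) holds. The limits of \(U\) are fixed points of \(\Gamma\) within \(\epsilon\) of \(0\) and \(1\), so for large \(\beta\) they are \(x^-\) and \(x^+\). This proves Theorem \ref{th:4}.\footnote{We do not claim that this front is stable.}

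\section{CONCLUSIONS}\label{sec:7}
The determinant condition that makes the NEP confining has a second role. Imposed on the kernels, with local self-inhibition and \(\tau_2\le\tau_1\), it makes the field cooperative in the variables \((x_1,i_2)\). Bistability then implies a traveling front and a unique invasion speed, with no need for steep responses or separated time scales.

Within this class, the equistability of \cite{deza19} is an exact Maxwell rule for all responses if and only if \(w_{12}=w_{21}\). Otherwise the NEP can give the wrong direction only when \(|D|<\frac12j_{12}\Delta x_2\Delta i_2\), and the constant \(\frac12\) is optimal. For single-kernel fields the optimal guarantee in terms of barriers is the ratio \(j_{11}j_{22}/|\det J|\). For general kernels no finite ratio suffices. The condition \(\tau_2\le\tau_1\) cannot be replaced by any larger bound on \(\tau_2/\tau_1\).

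Nonlocal self-inhibition and sign-changing \(K\) lie outside our comparison principle, and the corresponding questions remain open there. We have also not addressed the convergence of solutions to a single translate of the front.

\end{document}
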